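# A Short Proof for the Proximal Operator of the $\ell_0$ Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pruning a neural network with the $\ell_0$ sparse group lasso requires the proximal operator of a nonconvex, discontinuous penalty. The main theorem of the MobilePrune paper of Shao et al. states that one sort and one scan compute this operator exactly. We prove the theorem in full by one chain of inequalities and one substitution, using only the Cauchy–Schwarz inequality and the nonnegativity of a square. No restricted optimization problem is solved, and the proximal formula for the Euclidean norm is not needed. As an application, we obtain a global minimizer for the two-level penalty of MobilePrune in $O(n\log n)$ operations, where the original algorithm seeks a local solution.

**Keywords:** proximal operator; $\ell_0$ regularization; sparse group lasso; network pruning

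## 1. Introduction

A compressed neural network benefits from two kinds of sparsity. Removing whole neurons or channels shrinks its matrices, and removing single weights leaves zeros that suitable hardware can exploit. MobilePrune [1] obtains both by adding an $\ell_0$ penalty to the group lasso. Its training steps rest on Theorem 1 of [1], which says that the proximal operator of this penalty keeps some of the largest entries of its input and shrinks them by a common factor.

In this paper we give a simpler proof of that theorem. It starts from two observations. First, an algorithm is correct once we have a lower bound on the objective that its output attains. We need not find the best point on each support. Second, after the square in the objective is expanded, only one inner product depends on more than the length and the sparsity of the unknown vector. Bounding this term first leaves a quadratic in one real variable.

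Section 2 discusses earlier work, and Section 3 explains the idea. Section 4 gives the proof and its application. Section 5 compares the arguments, and Section 6 concludes.

## 2. Related Work

### 2.1. The $\ell_0$ Sparse Group Lasso

Bui et al. [2] used this penalty for convolutional networks, and Zhao [3] treated overlapping groups by ADMM. The theorem and algorithm of Section 4.2 are due to Shao et al. [1], whose proof is the only earlier one we know. They fix a support, apply the proximal formula for the Euclidean norm, evaluate the result, and then optimize over supports.

### 2.2. Sparse Proximal Operators

The inequalities we use are standard. The bound on a linear function over sparse unit vectors appears in Luss and Teboulle [4, Section 4]. Beck and Hallak [5] compute $\ell_0$ proximal maps over symmetric sets.

The closest argument to ours is that of Jia, Prater-Bennette and Shen [6, Theorem 2.3 and Example 2.4]. They pass to polar coordinates, complete a square in the radius, and optimize over the sphere. Their theorem assumes a scale-invariant penalty, so it covers the $\ell_0$ term without the group lasso term.

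### 2.3. Hierarchical Penalties

For the convex tree-structured group lasso, the proximal operator is a composition of shrinkage maps [7]. Yu [8] studies such decompositions in general. With an $\ell_0$ term one must also decide how many entries each group keeps. For this we borrow the merging of concave envelopes from the multiple-choice knapsack problem [9,10], whose nonlinear versions are studied in [11].

## 3. Overview

Write $\|\cdot\|$ for the Euclidean norm, denoted $\|\cdot\|_g$ in [1], and $\|x\|_0$ for the number of nonzero entries of $x$. For $y\in\mathbb R^n$ and $\lambda,\eta\ge0$, the proximal operator $\pi_\lambda^\eta(y)$ is the set of minimizers of

$$
f(x)=\tfrac12\|x-y\|^2+\lambda\|x\|+\eta\|x\|_0 .
$$

Expanding the square gives

$$
f(x)=f(0)+\tfrac12\|x\|^2+\lambda\|x\|-\langle x,y\rangle+\eta\|x\|_0 . \tag{1}
$$

A vector with $i$ nonzero entries meets only $i$ entries of $y$ in the inner product, and these are no larger in norm than the $i$ largest. This gives one lower bound for all supports of size $i$. The algorithm selects the least of these $n+1$ bounds and returns a point attaining it.

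## 4. Methods

### 4.1. Notation

Let $y_S$ agree with $y$ on the index set $S$ and vanish elsewhere. Permuting the coordinates of $x$ and $y$ together does not change the objective. In Section 4.2 we therefore assume $|y_1|\ge\dots\ge|y_n|$ and put

$$
\vec y_i=(y_1,\dots,y_i,0,\dots,0),\qquad s_i=\|\vec y_i\|\qquad(0\le i\le n).
$$

### 4.2. Proximal Operator $\pi_\lambda^\eta$

The following is Theorem 1 of [1]. Our Algorithm 1 is Algorithm 2 of that paper.

**Theorem 1.** *For every $y\in\mathbb R^n$ and $\lambda,\eta\ge0$, and with ties broken arbitrarily, Algorithm 1 returns a global minimizer of $f$.*

---

**Algorithm 1** Computation of $\pi_\lambda^\eta(y)$ (Shao et al. [1])

1. For $i=0,\dots,n$, set
$$
U_i=\begin{cases}f(0),& s_i\le\lambda,\\ f(0)-\tfrac12(s_i-\lambda)^2+i\eta,& s_i>\lambda.\end{cases}
$$
2. Choose $k$ minimizing $U_k$.
3. If $U_k\ge f(0)$, return $x^*=0$. Otherwise return $x^*=(s_k-\lambda)\,\vec y_k/s_k$.

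---

**Proof.** Let $x$ be any vector, with norm $r$ and support $S$ of size $i$. By Cauchy–Schwarz and the ordering of $y$,

$$
\langle x,y\rangle\le\|y_S\|\,r\le s_i r. \tag{2}
$$

Hence (1) gives

$$
f(x)\ \ge\ f(0)+\tfrac12r^2+(\lambda-s_i)r+i\eta\ \ge\ U_i\ \ge\ U_k. \tag{3}
$$

For the middle inequality, drop three nonnegative terms if $s_i\le\lambda$, and use $(r+\lambda-s_i)^2\ge0$ otherwise.

The output attains this bound. If $U_k\ge f(0)$, then $f(x^*)=f(0)\le U_k$. Otherwise $t=s_k-\lambda>0$, and substituting $\|x^*\|=t$, $\langle x^*,y\rangle=s_kt$ and $\|x^*\|_0\le k$ into (1) gives $f(x^*)\le f(0)-\frac12t^2+k\eta=U_k$. $\square$

Since $s_i^2=s_{i-1}^2+y_i^2$, the algorithm takes $O(n)$ operations after sorting, and $O(n\log n)$ in total.

**Remark 1.** The proof also identifies every minimizer. A minimizer $x\ne0$ forces equality throughout (2) and (3). Thus $x=(1-\lambda/s_i)\,y_S$, where $|S|=i$, $\|y_S\|=s_i>\lambda$ and $U_i=U_k$. Conversely, the final substitution shows that each such vector is a minimizer. The origin is a minimizer exactly when $U_k=f(0)$.

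### 4.3. Proximal Operator $\theta_{\beta,\gamma}^\alpha$

We now apply the same argument to the penalty that [1] uses for convolutional layers. Let the nonempty sets $G_1,\dots,G_d$ partition $\{1,\dots,n\}$, and let $\alpha,\beta,\gamma\ge0$. Then $\theta_{\beta,\gamma}^\alpha(y)$ is the set of minimizers of

$$
\kappa(x)=\tfrac12\|x-y\|^2+\alpha\|x\|_0+\beta\|x\|+\gamma\sum_{j=1}^d\|x_{G_j}\|.
$$

Write $t_+=\max(t,0)$ and $T_\tau(z)=(1-\tau/\|z\|)_+\,z$, with $T_\tau(0)=0$. Let $y^{j,i}$ keep $i$ entries of $y$ of largest magnitude in $G_j$ and vanish elsewhere, and put $a_j(i)=(\|y^{j,i}\|-\gamma)_+$. For an integer vector $m$ with $0\le m_j\le|G_j|$, define

$$
|m|=\sum_jm_j,\qquad s(m)=\Big(\sum_ja_j(m_j)^2\Big)^{1/2},\qquad V(m)=\kappa(0)+\alpha|m|-\tfrac12\big(s(m)-\beta\big)_+^2 .
$$

**Theorem 2.** *Algorithm 2 returns a global minimizer of $\kappa$ using $O(n\log n)$ comparisons, arithmetic operations and square roots.*

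---

**Algorithm 2** Computation of $\theta_{\beta,\gamma}^\alpha(y)$

1. For each $j$, compute the least concave majorant $q_j$ of the points $(i,a_j(i)^2)$, $0\le i\le|G_j|$. Call its maximal linear pieces *edges*.
2. Sort the edges of all the $q_j$ by nonincreasing slope.
3. Start at $m=0$ and take the edges in order. For an edge of $q_j$, move $m_j$ to the abscissa of its right endpoint.
4. Among the vectors visited, including $0$, choose $m^*$ minimizing $V$.
5. Return $x^*=T_\beta(v)$, where $v=\sum_jT_\gamma(y^{j,m_j^*})$.

---

**Proof.** Let $x$ be any vector, and put $r=\|x\|$ and $m_j=\|x_{G_j}\|_0$. Apply (2) within each group and Cauchy–Schwarz across the groups:

$$
h(x):=\langle x,y\rangle-\gamma\sum_j\|x_{G_j}\|\le\sum_ja_j(m_j)\|x_{G_j}\|\le s(m)\,r.
$$

As in (3), it follows that

$$
\kappa(x)=\kappa(0)+\tfrac12r^2+\beta r-h(x)+\alpha|m|\ge V(m).
$$

By construction, $\|v\|=s(m^*)$ and $h(v)=s(m^*)^2$. The output is a nonnegative multiple of $v$ of norm $t=(s(m^*)-\beta)_+$, so $h(x^*)=s(m^*)t$ and $\|x^*\|_0\le|m^*|$. Substitution gives $\kappa(x^*)\le V(m^*)$. It remains to show that $V(m)\ge V(m^*)$ for every $m$.

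Lay the sorted edges end to end from the origin, forming the graph of a function $Q$ on $[0,n]$. The edges of each $q_j$ occur from left to right, and $q_j=a_j^2$ at their endpoints. The endpoints of the translated edges are therefore the points $(|m|,s(m)^2)$ with $m$ visited.

For arbitrary $m$, since $q_j(0)=0$, the number $\sum_jq_j(m_j)$ is a sum of $|m|$ of the $n$ increments $q_j(i)-q_j(i-1)$. The sum of the $|m|$ largest increments is $Q(|m|)$. Hence

$$
s(m)^2\le\sum_jq_j(m_j)\le Q(|m|).
$$

The continuous function $\varphi(u)=\frac12(\sqrt u-\beta)_+^2$ is nondecreasing and convex on $[0,\infty)$, because $\varphi'(u)=\frac12(1-\beta/\sqrt u)_+$ for $u>0$. Put $H(z)=\kappa(0)+\alpha z-\varphi(Q(z))$. Then $V(m)\ge H(|m|)$, with equality for visited $m$. Along each edge $Q$ is affine, so $H$ is concave there and is least at an endpoint. Thus $V(m)\ge\min H=V(m^*)$.

Sorting the groups and the at most $n$ edges costs $O(n\log n)$. Each $q_j$ is found in $O(|G_j|)$ operations by the usual left-to-right stack scan for an upper convex hull. Each move in step 3 updates $|m|$, $s(m)^2$ and $V(m)$ in constant time. $\square$

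## 5. Comparison with Earlier Approaches

### 5.1. The Proof of Theorem 1

Table 1 lists what each argument needs before its final comparison of finitely many values. The second row describes how the procedure of [6] would apply to $f$, although that paper does not treat this penalty.

**Table 1.** Ingredients of three routes to Theorem 1.

| Argument | Auxiliary results | Vector or support subproblems |
|---|---|---|
| Shao et al. [1] | Proximal formula for the Euclidean norm (their Lemma A4, quoted without proof) | Best vector on each support, then best support of each size |
| Procedure of [6], adapted | Symmetry lemmas and a polar reduction, extended to $\lambda>0$ | Best unit direction of each sparsity, after eliminating the radius |
| Section 4.2 | Cauchy–Schwarz | None |

The saving comes from the order of the steps. Both other routes first derive an optimal value for each support or direction, and then optimize that value. Applying (2) first removes this intermediate stage. The lemma quoted in [1] becomes a consequence of the proof, namely the case $\eta=0$.

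A lower bound also avoids questions of attainment. The subproblems in [1] are posed on the sets $\{x:\|x\|_0=i\}$, which are not closed for $i\ge1$. For $n=i=1$, $y=1$ and $\lambda=2$, the infimum is $\frac12+\eta$ and is not attained, while [1] assigns this subproblem the solution $0$. The discrepancy is easily repaired, but it does not arise in (3).

### 5.2. The Two-Level Operator

Algorithm 3 of [1] is iterative and claims only a local solution. It can miss the global one. Take $y=(4,3)$, singleton groups, $\alpha=3.4$, $\beta=1$ and $\gamma=0$. From $x=(3,0)$, that iteration applies hard thresholding at level $\sqrt{5.1}$ to $(3,2.25)$. It therefore stays at $(3,0)$, where $\kappa=11.4$.

Algorithm 2 above compares the values $12.5$, $11.4$ and $11.3$. It returns the global minimizer $(3.2,2.4)$.

## 6. Conclusions

The main theorem of MobilePrune follows from the chain (3) and a substitution, for all inputs and all nonnegative parameters. The inequalities are classical, and our contribution is to order them so that no auxiliary proximal formula or restricted problem is needed. The same argument describes all minimizers and, together with a merge of concave envelopes, solves the two-level proximal problem exactly. These results concern the proximal steps and are independent of the convergence analysis of network training in [1].

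## References

1. Shao, Y.; Zhao, K.; Cao, Z.; Peng, Z.; Peng, X.; Li, P.; Wang, Y.; Ma, J. MobilePrune: Neural Network Compression via $\ell_0$ Sparse Group Lasso on the Mobile System. *Sensors* **2022**, *22*, 4081.
2. Bui, K.; Park, F.; Zhang, S.; Qi, Y.; Xin, J. $\ell_0$ Regularized Structured Sparsity Convolutional Neural Networks. *arXiv* **2019**, arXiv:1912.07868.
3. Zhao, Y. An ADMM Algorithm for a Generic $\ell_0$ Sparse Overlapping Group Lasso Problem. *arXiv* **2023**, arXiv:2310.19012.
4. Luss, R.; Teboulle, M. Conditional Gradient Algorithms for Rank-One Matrix Approximations with a Sparsity Constraint. *SIAM Rev.* **2013**, *55*, 65–98.
5. Beck, A.; Hallak, N. Proximal Mapping for Symmetric Penalty and Sparsity. *SIAM J. Optim.* **2018**, *28*, 496–527.
6. Jia, J.; Prater-Bennette, A.; Shen, L. Computing Proximity Operators of Scale and Signed Permutation Invariant Functions. *arXiv* **2024**, arXiv:2404.00713.
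7. Jenatton, R.; Mairal, J.; Obozinski, G.; Bach, F. Proximal Methods for Hierarchical Sparse Coding. *J. Mach. Learn. Res.* **2011**, *12*, 2297–2334.
8. Yu, Y. On Decomposing the Proximal Map. In *Advances in Neural Information Processing Systems 26*; 2013; pp. 91–99.
9. Sinha, P.; Zoltners, A.A. The Multiple-Choice Knapsack Problem. *Oper. Res.* **1979**, *27*, 503–515.
10. Zemel, E. The Linear Multiple Choice Knapsack Problem. *Oper. Res.* **1980**, *28*, 1412–1423.
11. Sharkey, T.C.; Romeijn, H.E.; Geunes, J. A Class of Nonlinear Nonseparable Continuous Knapsack and Multiple-Choice Knapsack Problems. *Math. Program.* **2011**, *126*, 69–96.
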